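# Minimax Density Estimation in the Noisy Independent Factor Analysis Model with General Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the density of a linear mixture of independent factors observed in Gaussian noise. Amato, Antoniadis, Samarov and Tsybakov obtained a mean squared error of order $\sqrt{\log n}/n$ on a ball. They assumed orthonormal loadings, spherical noise, distinct covariance eigenvalues and finite fourth moments. We remove these four assumptions and the restriction to a ball. A single estimator attains the rate on all of $\mathbb R^d$ for every loading matrix of full column rank, every nonsingular noise covariance and arbitrary factor distributions, all unknown. The bound is uniform, and minimax optimal, when the loadings and the noise covariance stay away from singularity. The condition on the loadings cannot be dropped: three nearly dependent columns increase the minimax risk by a factor of order at least $\log\log n/\log\log\log n$.

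## 1 Introduction

Latent factor models are a common way of making multivariate density estimation feasible. In the independent factor analysis (IFA) model of Attias (1999), each observation is a linear mixture of independent factors plus Gaussian noise. The noise alone makes the density very smooth. Over all Gaussian location mixtures in $\mathbb R^d$, the minimax mean integrated squared error (MISE) is of order $(\log n)^{d/2}/n$ (Kim 2014; Kim and Guntuboyina 2022). The question is whether independence of the factors removes $d$ from the exponent.

Amato, Antoniadis, Samarov and Tsybakov (2009, Theorem 1) showed that it does in a special case. They assume that:

- the loading matrix has orthonormal columns and the noise is spherical;
- the covariance matrix of the data has distinct eigenvalues;
- fourth moments are finite and at most one factor is Gaussian.

For each such density they obtain the rate $\sqrt{\log n}/n$ on a fixed ball. The first assumption makes the density a product of univariate densities in some orthonormal basis. The others allow principal components to find that basis.

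We know of no later extension of this theorem. Samarov and Tsybakov (2004), Samworth and Yuan (2012) and Kubal, Campbell and Robeva (2024) estimate densities in noiseless independent component models, under smoothness or log-concavity. Chakraborty and Dunson (2026) consider dependent sub-Gaussian factors as the ambient dimension grows. Auddy and Yuan (2023) and Kumar et al. (2024), among many others, aim at recovering the loading matrix, which need not be identifiable in our setting.

In Section 2 we prove that the rate $\sqrt{\log n}/n$ holds whenever the columns of the loading matrix are linearly independent. The density then need not factorize in any basis, and no condition is placed on the factor distributions. The bound holds on the whole space and is uniform over classes on which it is minimax optimal. In Section 3 we show that the minimax rate is strictly slower if the columns may be arbitrarily close to linear dependence. Section 4 gives the consequence for classification. Proofs are collected in the Appendix.

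## 2 Density estimation with general loadings

We observe independent copies of
$$X=AS+\epsilon .\tag{1}$$
Here $A$ is a $d\times m$ matrix, $S$ has independent components with arbitrary distributions, and $\epsilon\sim N_d(0,\Sigma)$ is independent of $S$. In this section $A$ has rank $m\le d$. Rescaling the factors, we may assume that its columns $a_k$ are unit vectors. We may also assume that $m=d$, by appending an orthonormal basis of the orthogonal complement of its range, with factors equal to zero.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_2$ for the norm of $L_2(\mathbb R^d)$. Set
$$\varphi_f(u)=\int e^{\mathrm iu^\top x}f(x)\,dx,\qquad L=\sqrt{\log n}.$$

For an integer $K\ge1$, let $\mathcal A_K$ be the set of $d\times d$ matrices with unit columns and $\|A^{-1}\|\le K$. For $\mathcal A\subset\mathcal A_K$, let $\mathcal P_K(\mathcal A)$ be the set of densities of (1) with $A\in\mathcal A$ and $\Sigma\succeq K^{-2}I$. Put $\mathcal P_K=\mathcal P_K(\mathcal A_K)$. Every model (1) with linearly independent columns and nonsingular $\Sigma$ belongs to some $\mathcal P_K$. Each $p\in\mathcal P_K$ satisfies
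$$|\varphi_p(u)|\le e^{-|u|^2/(2K^2)},\qquad \|p\|_\infty\le K^d .\tag{2}$$
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$ and $K$.

If $\psi_k$ is the characteristic function of $S_k$, then
$$\varphi_p(A^{-\top}t)=e^{-t^\top Mt/2}\prod_{k=1}^d\psi_k(t_k),\qquad M=A^{-1}\Sigma A^{-\top}.\tag{3}$$
In Amato et al. (2009) the matrix $M$ is diagonal, so it suffices to multiply estimated marginals. In general the product of the marginal characteristic functions must be corrected by $\exp(-\sum_{k<l}M_{kl}t_kt_l)$. At the relevant frequencies $|t|\asymp L$, this factor can amplify errors by a power of $n$.

We therefore fit all factors jointly. Given $n$ observations, a *least squares estimator* over a class $\mathcal Q$ is an element of $\mathcal Q$ that minimizes
$$\|q\|_2^2-\frac2n\sum_{i=1}^nq(X_i)$$
to within $1/n$. We denote by $\hat p_{\mathcal A}$ the least squares estimator over $\mathcal P_K(\mathcal A)$.

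We first treat the case where $A$ is known, or known approximately. Call $\mathcal A\subset\mathcal A_K$ *narrow for $p$* if there are $A_0\in\mathcal A$, $x_0\in\mathbb R^d$ and a $d\times d$ matrix $B$ such that, for $X\sim p$,
$$\mathbb P\big(|B(X-x_0)|>e^{-L}\big)\le n^{-3/5},\tag{4}$$
and every $A\in\mathcal A$ satisfies $A^{-1}=A_0^{-1}+\Theta_AB$ for some $\Theta_A$ with $\|\Theta_A\|\le1$. Taking $B=0$ shows that a singleton is narrow for every $p$.

**Proposition 1.** *If $p\in\mathcal P_K$ and $\mathcal A$ is narrow for $p$, then*
$$\mathbb E\|\hat p_{\mathcal A}-p\|_2^2\le C\inf_{q\in\mathcal P_K(\mathcal A)}\|q-p\|_2^2+\frac{CL}n .$$

The proof splits frequency space into translates of a lattice. On each translate, the sampling errors have a covariance matrix of norm $O(1/n)$. Moreover, the $O(L^d)$ relevant values of (3) are described by only $O(L)$ parameters, however irregular the $\psi_k$ are.

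Now let $A$ be unknown. Selecting from a grid of polynomial size would cost $(\log n)/n$, which is too much. For heavy-tailed factors, no fixed grid is fine enough anyway. We build candidates from the data instead, using the fact that two observations that differ mainly in the $k$th factor reveal the direction $a_k$.

Given vectors $Y=(Y_1,\dots,Y_d)$ and numbers $\ell\ge1\ge\eta>0$, put $\rho_k=\ell+|Y_k|$. The set
$$\{a:\ |a|=1,\ \operatorname{dist}(Y_k,\mathbb Ra)\le2d\ell\}\tag{5}$$
lies in two balls of radius $C\ell/\rho_k$. Cover it by at most $(C\ell/\eta)^d$ balls of diameter at most $\eta/\rho_k$. Choose one of these balls for each $k$, and consider all $A\in\mathcal A_K$ whose $k$th column lies in the $k$th chosen ball for every $k$. The nonempty sets obtained in this way are the *cells* of $(Y,\ell,\eta)$. There are at most $(C\ell/\eta)^{d^2}$ of them.

From $n$ observations we form two lists of subsets of $\mathcal A_K$. Both also include the singleton $\{I\}$.

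*The short list.* Let $\ell=e^L$, $\eta=e^{-4L}$ and $s=\lceil n^{3/4}\rceil$. Take $\lceil e^{C_1L}\rceil$ disjoint batches of $2s$ observations, or as many as the sample allows. The constant $C_1=C_1(d,K)$ is fixed in the Appendix. In each batch, form the differences $D_1,\dots,D_s$ of disjoint pairs. Draw $(i_1,\dots,i_d)\in\{1,\dots,s\}^d$ with probability proportional to
$$\det\Big(\ell^2I+\sum_{k=1}^dD_{i_k}D_{i_k}^\top\Big)^{L/2}.\tag{6}$$
List all cells for $Y=(D_{i_1},\dots,D_{i_d})$. Rule (6) is a variant of the volume sampling of Deshpande et al. (2006). The list has at most $e^{CL}$ members.

*The long list.* Let $\ell=n^2$ and $\eta=1/n$. For every $d$-tuple $Y$ of differences $X_i-X_{i'}$, with $i=i'$ allowed, list one singleton from each cell. This list has at most $n^C$ members.

**Proposition 2.** *Let $p\in\mathcal P_K$ and $n\ge n_0(d,K)$.*

*(i) If $\|p\|_\infty\ge1/\log n$, then with probability at least $1-1/n$ the short list contains a set $\mathcal A$ that is narrow for $p$ and satisfies $p\in\mathcal P_K(\mathcal A)$.*

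*(ii) With the minimum taken over the long list,*
$$\mathbb E\min_{\mathcal A}\inf_{q\in\mathcal P_K(\mathcal A)}\|q-p\|_2^2\le C/n .$$

The cost of selecting from a list is proportional to $\|p\|_\infty$. The long list is therefore affordable whenever (i) does not apply. To simplify notation, let the total sample size be $4n$ with $n\ge3$, split into equal parts $\mathcal D_1,\dots,\mathcal D_4$.

**Algorithm 1.**

1. For each integer $1\le K\le\log n$, construct the two lists from $\mathcal D_1$.
2. For each member $\mathcal A$ of each list, compute $\hat p_{\mathcal A}$ from $\mathcal D_2$.
3. Within each list, select one of these estimators by least squares on $\mathcal D_3$.
4. Among the $2\lfloor\log n\rfloor$ selected estimators, choose $\tilde p_n$ by least squares on $\mathcal D_4$.

Our main result is the following.

**Theorem 1.** *For all $d\ge1$, $K\ge1$ and $n\ge3$,*
$$\sup_{p\in\mathcal P_K}\mathbb E\|\tilde p_n-p\|_2^2\le C\,\frac{\sqrt{\log n}}n .$$
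*Conversely, for all large $n$, every estimator has maximal risk at least $c\sqrt{\log n}/n$ over $\mathcal P_K$.*

**Remarks.**

1. The estimator does not use $m$, $A$, $\Sigma$ or $K$. It thus has MISE $O(\sqrt{\log n}/n)$ under every model (1) with linearly independent columns and nonsingular noise. This includes every density covered by Theorem 1 of Amato et al. (2009).

2. The factors may be discrete or have no moments, and any number of them may be Gaussian. No upper bound on $\Sigma$ is needed.

3. The estimator is itself a density of the form (1). It is randomized through (6). Averaging over the randomization gives a nonrandomized density estimator with the same bound.

## 3 Nearly dependent loadings

The density of $X$ stays smooth when $A$ degenerates, so one might expect the bound on $\|A^{-1}\|$ to be an artifact of the proof. The next result shows that it is not.

**Theorem 2.** *Let $d\ge3$, and let $\mathcal F$ be the class of densities of (1) in which $\Sigma=I$ and $A$ has three linearly independent columns. There is $c=c(d)>0$ such that, for all large $n$,*
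$$\inf_{\hat p}\sup_{p\in\mathcal F}\mathbb E\|\hat p-p\|_2^2\ge c\,\frac{\sqrt{\log n}}n\cdot\frac{\log\log n}{\log\log\log n},$$
*where the infimum is over all estimators based on $n$ observations.*

For light-tailed factors, the method of Proposition 1 still gives an exponent free of $d$ without any condition on the rank of $A$.

**Proposition 3.** *Fix $m$, possibly larger than $d$. Consider the densities of (1) with $|a_k|\le1$, $\mathbb E\exp(S_k^2/K^2)\le2$ and $\Sigma\succeq K^{-2}I$. The least squares estimator over this class has MISE at most $C(d,m,K)(\log n)/n$, uniformly over the class.*

## 4 Application to classification

Consider $J$ classes with prior probabilities $\pi_j$ and densities $f_j\in\mathcal P_K$. The loadings and noise covariances may differ between classes. Estimate each $f_j$ by Algorithm 1 from $4n$ training observations, and let $\hat T(x)$ maximize $\pi_j\hat f_j(x)$. The excess Bayes risk on a Borel set $G$ is
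$$\mathcal E_G=\mathbb E\int_G\big(\max_j\pi_jf_j-\pi_{\hat T}f_{\hat T}\big).$$
As in Proposition 2 of Amato et al. (2009), the integrand is at most $\sum_j\pi_j|\hat f_j-f_j|$. Theorem 1 and the Cauchy–Schwarz inequality give
$$\mathcal E_G\le C\operatorname{vol}(G)^{1/2}\,\frac{(\log n)^{1/4}}{\sqrt n}.$$
Their classification rate therefore extends to $\mathcal P_K$ and holds uniformly there.

## 5 Conclusions

The minimax MISE in the noisy IFA model with well-conditioned loadings is of order $\sqrt{\log n}/n$, as in dimension one. Orthogonality, spherical noise, identifiability and moments are not needed for this. Some control of the conditioning is needed for a uniform bound.

We have not determined the exact rate for ill-conditioned or overcomplete loadings. Our constants depend on $d$ and $K$, and Algorithm 1 is a theoretical construction for which we claim no computational efficiency.

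## APPENDIX: PROOFS

By (2), losses are bounded for bounded $n$, so we assume throughout that $n\ge n_0(d,K)$. Our classes are separable in the $L_2$ and uniform norms. Minimizers and covering balls can therefore be chosen from countable families, which settles measurability.

Write $\nu(f)=n^{-1}\sum_if(X_i)-\mathbb Ef(X)$ and
$$Z(\mathcal Q)=\sup_{q\in\mathcal Q}\frac{|\nu(q-p)|}{\|q-p\|_2+n^{-1/2}} .$$
For every $q\in\mathcal Q$, a least squares estimator $\hat q$ satisfies
$$\|\hat q-p\|_2^2\le\|q-p\|_2^2+2\nu(\hat q-p)-2\nu(q-p)+1/n .$$
Consequently
$$\|\hat q-p\|_2^2\le C\Big(\inf_{q\in\mathcal Q}\|q-p\|_2^2+Z(\mathcal Q)^2+1/n\Big).\tag{A.1}$$

The first lemma bounds a supremum through a high tensor power. This device is known; see Barvinok (2002), Harrow (2013, Section 3) and Dartois and McKenna (2026).

**Lemma 1.** *Let $\Xi_1,\dots,\Xi_n$ be i.i.d. vectors in $\mathbb C^R$ with coordinates of modulus one, and let $\xi=n^{-1}\sum_j(\Xi_j-\mathbb E\Xi_j)$. For $\mathcal V\subset\mathbb C^R$ and an integer $k\ge1$, put*
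$$|x|_{\mathcal V}=\sup_{v\in\mathcal V\setminus\{0\}}\frac{|\langle x,v\rangle|}{|v|},\qquad H_k=\dim\operatorname{span}\{v^{\otimes k}:v\in\mathcal V\}.$$
*Then*
$$\mathbb E|\xi|_{\mathcal V}^2\le\frac{4\pi}n\,kH_k^{1/k}\Big(\|\mathbb E\,\Xi_1\Xi_1^*\|+\frac R{\sqrt n}\Big).$$

**Proof.** Let $\zeta_j$ be independent standard complex Gaussian variables, and put $\sigma_j=\operatorname{sign}\operatorname{Re}\zeta_j$. Then $\mathbb E(\zeta_j\mid\sigma_j)=\sigma_j/\sqrt\pi$. Since $|\cdot|_{\mathcal V}$ is a seminorm, symmetrization and Jensen's inequality give
$$\mathbb E|\xi|_{\mathcal V}^2\le\frac{4\pi}n\,\mathbb E|g|_{\mathcal V}^2,\qquad g=n^{-1/2}\sum_j\zeta_j\Xi_j .$$

Given the $\Xi_j$, the vector $g$ is circular Gaussian with covariance $\Gamma=n^{-1}\sum_j\Xi_j\Xi_j^*$. By Wick's formula, $\mathbb E_\zeta\, g^{\otimes k}(g^{\otimes k})^*$ equals $\Gamma^{\otimes k}$ times the sum of the $k!$ operators permuting the tensor factors. Its norm is thus at most $k!\|\Gamma\|^k$.

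Let $\Pi$ be the orthogonal projection onto the span defining $H_k$. For $v\in\mathcal V$ we have $\langle g,v\rangle^k=\langle\Pi g^{\otimes k},v^{\otimes k}\rangle$, so
$$\mathbb E_\zeta|g|_{\mathcal V}^{2k}\le\mathbb E_\zeta|\Pi g^{\otimes k}|^2\le k!\,\|\Gamma\|^kH_k .$$
Hence $\mathbb E_\zeta|g|_{\mathcal V}^2\le kH_k^{1/k}\|\Gamma\|$. Finally, bounding the spectral norm by the Frobenius norm gives $\mathbb E\|\Gamma-\mathbb E\Gamma\|\le R/\sqrt n$. $\square$

**Proof of Proposition 1.** By (A.1), it suffices to show that $\mathbb EZ^2\le CL/n$ for $Z=Z(\mathcal P_K(\mathcal A))$. The class is translation invariant, so we may take $x_0=0$. Let
$$N=\lceil2K\sqrt d\,L\rceil,\qquad\mathcal T=[-N,N)^d,\qquad G=\{x:|Bx|\le e^{-L}\},$$
and write $\|\cdot\|_{\mathcal T}$ for the norm of $L_2(\mathcal T)$. For $A\in\mathcal A$ and $q\in\mathcal P_K(\{A\})$, put
$$\Delta(t)=(\varphi_q-\varphi_p)(A^{-\top}t),\qquad\xi_A(t)=\nu\big(e^{\mathrm it^\top A^{-1}x}\big).$$

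We have $\|A\|\le\sqrt d$ and $K^{-d}\le|\det A|\le1$. By (2), $|\Delta(t)|\le2e^{-|t|^2/(2dK^2)}$, so $\int_{\mathcal T^c}|\Delta|\le C/n$. Fourier inversion and Plancherel's theorem now give
$$|\nu(q-p)|\le C\Big|\int_{\mathcal T}\xi_A\overline\Delta\Big|+\frac Cn,\qquad\|\Delta\|_{\mathcal T}\le C\|q-p\|_2 .\tag{A.2}$$

*Step 1: replacing $\xi_A$ by $\xi_{A_0}$.* The difference $\xi_A(t)-\xi_{A_0}(t)$ is $\nu$ applied to
$$e^{\mathrm it^\top A_0^{-1}x}\big(e^{\mathrm it^\top\Theta_ABx}-1\big).$$
The part supported on $G^c$ contributes at most twice the sum of the empirical and true probabilities of $G^c$. By (4), this bound has mean square at most $Cn^{-6/5}$.

Expanding the exponential, the part supported on $G$ contributes at most
$$\sum_{r\ge1}\frac{|t|^r}{r!}\Big|\nu\Big(\mathbf 1_G(x)\,e^{\mathrm it^\top A_0^{-1}x}(Bx)^{\otimes r}\Big)\Big| .$$
For $t\in\mathcal T$, this has root mean square at most $n^{-1/2}(\exp(|t|e^{-L})-1)\le Cn^{-1/2}Le^{-L}$. Neither bound depends on $A$. Therefore $U_1=\sup_{A\in\mathcal A}\|\xi_A-\xi_{A_0}\|_{\mathcal T}$ satisfies $\mathbb EU_1^2\le C/n$.

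*Step 2: replacing $\varphi_p$ by a polynomial in $\Theta_A$.* Define
$$y(t,\Theta)=\mathbb E\Big[\mathbf 1_G(X)\,e^{\mathrm it^\top A_0^{-1}X}\sum_{r=0}^N\frac{(\mathrm it^\top\Theta BX)^r}{r!}\Big],\qquad\tilde\Delta(t)=\varphi_q(A^{-\top}t)-y(t,\Theta_A).$$
For $t\in\mathcal T$ and $X\in G$ we have $|t^\top\Theta_ABX|\le e^{-L/2}$. Since $N\ge2L$, the Taylor remainder is at most $1/n$. Together with (4), this gives
$$\|\Delta-\tilde\Delta\|_{\mathcal T}\le\delta_n:=CL^{d/2}n^{-3/5}.$$

*Step 3: restriction to a lattice.* Let $\Lambda=\{-N,\dots,N-1\}^d$ and fix $\tau\in[0,1)^d$. Expanding the quadratic form in (3) shows that the array $\varphi_q(A^{-\top}(\tau+z))$, $z\in\Lambda$, has the form
$$\prod_{k=1}^dx_{k,z_k}\prod_{k<l}\mu_{kl}^{z_kz_l},\tag{A.3}$$
with $2dN$ complex numbers $x_{k,j}$ and with $\mu_{kl}=e^{-M_{kl}}>0$.

Let $\mathcal V_\tau$ consist of all differences between an array (A.3) and an array $(y(\tau+z,\Theta))_{z\in\Lambda}$, with $x$, $\mu$ and $\Theta$ arbitrary. This set is deterministic. It contains $(\tilde\Delta(\tau+z))_{z\in\Lambda}$ for every $A$ and $q$.

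For $v\in\mathcal V_\tau$, the tensor $v^{\otimes N}$ is a linear combination, with fixed tensor coefficients, of Laurent monomials in $(x,\mu,\Theta)$. Each monomial has:

- total degree at most $dN$ in the $x_{k,j}$;
- an exponent in $[-N^3,N^3]$ for each $\mu_{kl}$;
- degree at most $N^2$ in each entry of $\Theta$.

Hence
$$H_N\le\binom{3dN}{dN}(2N^3+1)^{d^2}(N^2+1)^{d^2}\le C^N .$$

Apply Lemma 1 with $k=N$ to $\Xi=(e^{\mathrm i(\tau+z)^\top A_0^{-1}X})_{z\in\Lambda}$. The entries of $\mathbb E\,\Xi\Xi^*$ are $\varphi_p(A_0^{-\top}(z-z'))$. Its norm is at most its largest absolute row sum, which is at most $\sum_{z\in\mathbb Z^d}e^{-|z|^2/(2dK^2)}\le C$. Also $(2N)^d/\sqrt n\le C$. Thus
$$U_2^2=\int_{[0,1)^d}\big|(\xi_{A_0}(\tau+z))_{z\in\Lambda}\big|_{\mathcal V_\tau}^2\,d\tau$$
satisfies $\mathbb EU_2^2\le CL/n$. Writing $\int_{\mathcal T}=\int d\tau\sum_z$ and using the Cauchy–Schwarz inequality in $\tau$, we obtain
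$$\Big|\int_{\mathcal T}\xi_{A_0}\overline{\tilde\Delta}\Big|\le U_2\|\tilde\Delta\|_{\mathcal T}.$$

The three steps give
$$\Big|\int_{\mathcal T}\xi_A\overline\Delta\Big|\le U_1\|\Delta\|_{\mathcal T}+\delta_n\|\xi_{A_0}\|_{\mathcal T}+U_2\big(\|\Delta\|_{\mathcal T}+\delta_n\big).$$
By (A.2) and $\sqrt n\,\delta_n\le1$,
$$Z\le C\big(n^{-1/2}+U_1+U_2+\sqrt n\,\delta_n\|\xi_{A_0}\|_{\mathcal T}\big).$$
Since $\mathbb E\|\xi_{A_0}\|_{\mathcal T}^2\le CL^d/n$, it follows that $\mathbb EZ^2\le CL/n$. $\square$

**Proof of Proposition 2.** Fix a representation (1) of $p$ with $A\in\mathcal A_K$ and $\Sigma\succeq K^{-2}I$, and put $b=\|p\|_\infty$. Let $I_k$ be a closed unit interval maximizing $\mathbb P(S_k\in I_k)$. Call the maximum $b_k$, and put $\beta_k=\prod_{j\ne k}b_j$.

The covariance of $A^{-1}\epsilon$ dominates $(dK^2)^{-1}I$. So $A^{-1}\epsilon$ is the sum of a $N_d(0,(dK^2)^{-1}I)$ vector and an independent vector. The law of $S_j$ convolved with $N(0,(dK^2)^{-1})$ has density at most $Cb_j$, and further convolution does not increase a supremum. Hence, for every Borel set $F$,
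$$\text{the density of }\ \mathbb P(X\in\cdot\,,\ S_k\in F)\ \text{ is at most }\ C\,\mathbb P(S_k\in F)\,\beta_k .\tag{A.4}$$
In the same way $b\le C\prod_jb_j$, so $b_k\ge cb$ and $\beta_k\ge cb$.

Also $b\le(\det\Sigma)^{-1/2}$, which gives $\|\Sigma\|^{1/2}\le C/b$. Consequently
$$\mathbb P(|A^{-1}\epsilon|>\ell/2)\le n^{-3}\tag{A.5}$$
when $b\ge1/\log n$ and $\ell=e^L$, and also when $b\ge1/n$ and $\ell=n^2$.

*Part (i).* In one batch write $D_i=A(T_i+\epsilon_i')$, where $T_i$ is the difference of two factor vectors. All the coordinates $T_{ik}$ are independent, and $\mathbb P(|T_{ik}|\le1)\ge b_k^2$. The event $\mathcal N=\{\max_i|\epsilon'_i|\le\ell\}$ is independent of them and has probability at least $1/2$. Put
$$\omega_{ik}=(\ell+|T_{ik}|)^L,\qquad w_{ik}=\omega_{ik}\Big/\sum_{i'=1}^s\omega_{i'k}.$$
For a tuple $\mathbf i=(i_1,\dots,i_d)$, let $T_{\mathbf i}$ be the matrix with columns $T_{i_1},\dots,T_{i_d}$. Call $\mathbf i$ *clean* if its entries are distinct and $|T_{i_lk}|\le1$ whenever $l\ne k$.

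If $\|U-U'\|\le C\ell$, then $\ell^2I+UU^\top$ and $\ell^2I+U'U'^\top$ are within constant factors of each other in the positive semidefinite order. Since $A$ and $A^{-1}$ are bounded, on $\mathcal N$ the determinant in (6) is within constant factors of $\det(\ell^2I+T_{\mathbf i}T_{\mathbf i}^\top)$. By the Cauchy–Binet formula,
$$\det(\ell^2I+T_{\mathbf i}T_{\mathbf i}^\top)\le C\max_\pi\prod_k\big(\ell+|T_{i_{\pi(k)}k}|\big)^2,$$
where $\pi$ ranges over permutations. So on $\mathcal N$ the weights (6) sum to at most $C^L\prod_k\sum_i\omega_{ik}$.

For a clean tuple, comparing $T_{\mathbf i}$ with its diagonal shows that the weight is at least $c^L\prod_k\omega_{i_kk}$. Thus, on $\mathcal N$, each clean tuple is drawn with probability at least $c^L\prod_kw_{i_kk}$.

Let $\mathcal S$ be the event that $\mathcal N$ holds, the drawn tuple is clean, and $w_{i_kk}\ge1/(2s)$ for all $k$. With $h(w)=w\,\mathbf 1\{w\ge1/(2s)\}$, independence across $k$ gives
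$$\mathbb P(\mathcal S)\ge\frac{c^L}2\sum_{\mathbf i\ \mathrm{distinct}}\ \prod_{k=1}^d\mathbb E\Big[h(w_{i_kk})\prod_{l\ne k}\mathbf 1\{|T_{i_lk}|\le1\}\Big].$$
Both factors in the expectation are nonincreasing in the independent variables $|T_{i_lk}|$, $l\ne k$. Conditionally on the other variables, they are therefore nonnegatively correlated, by Harris's (1960) inequality. By exchangeability, $\mathbb Eh(w_{ik})\ge1/s-1/(2s)$. So the $k$th expectation is at least $b_k^{2(d-1)}/(2s)$. There are at least $cs^d$ tuples with distinct entries, and $b_k\ge c/\log n$. Hence $\mathbb P(\mathcal S)\ge e^{-CL}$.

Choose $R_k$ with
$$\mathbb P(|T_{1k}|>R_k)\le n^{-2/3}\le\mathbb P(|T_{1k}|\ge R_k).$$
Except with probability $d\exp(-n^{1/12})$, we have $\max_i|T_{ik}|\ge R_k$ for every $k$. This event and $\mathcal S$ therefore occur together with probability at least $e^{-C_0L}$, for some $C_0=C_0(d,K)$.

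Set $C_1=C_0+1$. For large $n$ all the batches fit in the sample. They are independent, so both events occur in some batch except with probability $\exp(-e^L)\le1/n$.

Consider such a batch. Cleanness and $\mathcal N$ give $|Y_k-T_{i_kk}a_k|\le2d\ell$. So $a_k$ belongs to the set (5), and $A$ lies in a listed cell $\mathcal A$. In particular $p\in\mathcal P_K(\mathcal A)$. Since $w_{i_kk}\ge1/(2s)$ and $(2s)^{1/L}\le e^L$,
$$R_k\le\max_i|T_{ik}|\le e^L(\ell+|T_{i_kk}|)\le3d\,e^L\rho_k .$$

It remains to check that $\mathcal A$ is narrow. By Fubini's theorem there are numbers $m_k$ with $\mathbb P(|S_k-m_k|>R_k)\le n^{-2/3}$. Take
$$A_0=A,\qquad x_0=\sum_km_ka_k,\qquad B=e^{-3L}\operatorname{diag}(\rho)^{-1}A^{-1}.$$
By (A.5), outside an event of probability $dn^{-2/3}+n^{-3}\le n^{-3/5}$,
$$|B(X-x_0)|\le e^{-3L}(3d^{3/2}e^L+1)\le e^{-L}.$$
For $A'\in\mathcal A$ we have $A'^{-1}=A^{-1}+\Theta B$ with $\Theta=e^{3L}A'^{-1}(A-A')\operatorname{diag}(\rho)$. This matrix satisfies $\|\Theta\|\le e^{3L}K\sqrt d\,\eta\le1$, which proves (i).

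*Part (ii).* Letting the noise covariance tend to infinity shows that the infimum in (ii) never exceeds $\|p\|_2^2\le b$. We may therefore assume $b\ge1/n$.

Put $\delta_k=\min\{1/4,(n\beta_k)^{-1/2}\}$, and choose $s_k^-\le s_k^+$ with
$$\mathbb P(S_k<s_k^-)\le\delta_k\le\mathbb P(S_k\le s_k^-),\qquad\mathbb P(S_k>s_k^+)\le\delta_k\le\mathbb P(S_k\ge s_k^+).$$
Consider the $2d$ events
$$\{S_k\le s_k^-,\ S_j\in I_j\text{ for all }j\ne k\},\qquad\{S_k\ge s_k^+,\ S_j\in I_j\text{ for all }j\ne k\}.$$
Each has probability at least $\delta_k\beta_k\ge c\sqrt{b/n}$. Except with probability $2de^{-c\sqrt{nb}}+n^{-2}$, each is realized by some observation, and $|A^{-1}\epsilon_i|\le\ell/2$ for all $i$. The exceptional event contributes at most $b(2de^{-c\sqrt{nb}}+n^{-2})\le C/n$ to the expectation.

Outside it, for each $k$ some difference $Y_k$ satisfies $|Y_k-r_ka_k|\le2d\ell$ with $r_k\ge s_k^+-s_k^-$. Then $A$ lies in a cell of $Y$, and $r_k\le2d\rho_k$. The matrix $A'$ listed for this cell satisfies
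$$|a_k'-a_k|\,(s_k^+-s_k^-)\le2d/n .$$

Let $q\in\mathcal P_K(\{A'\})$ be the density of $A'(S-s^-)+As^-+\epsilon$. Split both $p$ and $q$ according to whether $S\in\prod_k[s_k^-,s_k^+]$.

- Inside this box, the two conditional means differ by at most $C/n$. The gradient of the noise density has $L_2$ norm at most $C$. So the two inner parts differ by at most $C/n$ in $L_2$.
- Each outer part is dominated by the sum over $k$ of the parts on $\{S_k\notin[s_k^-,s_k^+]\}$. The $k$th of these has mass at most $2\delta_k$. By (A.4), which applies to $A'$ as well, its supremum is at most $C\delta_k\beta_k$. Its squared $L_2$ norm is thus at most $C\delta_k^2\beta_k\le C/n$.

Hence $\|q-p\|_2^2\le C/n$. $\square$

**Lemma 2.** *Let $p\in\mathcal P_K$ with $K\le\log n$. Let $\mathcal Q\subset\mathcal P_{\lfloor\log n\rfloor}$ have cardinality $R\le n^C$. The least squares estimator over $\mathcal Q$ satisfies*
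$$\mathbb E\|\hat q-p\|_2^2\le C\min_{q\in\mathcal Q}\|q-p\|_2^2+C\,\frac{1+\|p\|_\infty\log R}n .$$

**Proof.** Let $f=q-p$. Split its Fourier integral at $|u|=\log^2n$, using the Cauchy–Schwarz inequality inside and (2) outside. This gives $\|f\|_\infty\le C(\log n)^d\|f\|_2+C/n$.

Thus $f/(\|f\|_2+n^{-1/2})$ is bounded by $C(\log n)^d$ and has variance at most $\|p\|_\infty$. Bernstein's inequality and a union bound give
$$\mathbb EZ(\mathcal Q)^2\le C\,\frac{\|p\|_\infty\log2R}n+C\,\frac{(\log n)^{2d}\log^22R}{n^2}.$$
Now apply (A.1). $\square$

**Proof of Theorem 1.** Let $p\in\mathcal P_K$. For large $n$, this value of $K$ occurs in Algorithm 1. Condition on the lists, which are independent of $\mathcal D_2$, $\mathcal D_3$ and $\mathcal D_4$. By Lemma 2, the estimator selected in step 3 from a list of size $R$ has conditional risk at most
$$C\min_{\mathcal A}\mathbb E_{\mathcal D_2}\|\hat p_{\mathcal A}-p\|_2^2+C\,\frac{1+\|p\|_\infty\log R}n .\tag{A.6}$$

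If $\|p\|_\infty\ge1/\log n$, use the short list for $K$, so that $\log R\le CL$. By Propositions 1 and 2(i), the first term in (A.6) is at most $CL/n$ with probability at least $1-1/n$. By (2), it is always at most $C$.

If $\|p\|_\infty<1/\log n$, use the long list, so that $\|p\|_\infty\log R\le C$. Its members are singletons and hence narrow. By Propositions 1 and 2(ii), the first term has expectation at most $CL/n$.

In both cases, one of the estimators entering step 4 has risk at most $CL/n$. By Lemma 2, step 4 multiplies this by a constant and adds at most $C(\log\log n)/n$. This proves the upper bound.

For the lower bound we use Theorem 1.1 of Kim (2014). It states that every estimator has maximal MISE at least $c\sqrt{\log n}/n$ over the univariate densities $f=\phi_1*\Pi$, where $\Pi$ is an arbitrary probability measure. Here $\phi_r$ is the standard normal density on $\mathbb R^r$.

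The densities $p=f\otimes\phi_{d-1}$ belong to $\mathcal P_K$, and a sample from $p$ can be simulated from a sample from $f$. Given $\hat p$, set
$$\hat f(x)=\|\phi_{d-1}\|_2^{-2}\int\hat p(x,y)\,\phi_{d-1}(y)\,dy .$$
Then $\|\hat f-f\|_2\le C\|\hat p-p\|_2$. Averaging $\hat f$ over the simulated coordinates does not increase its risk, so Kim's bound applies. $\square$

**Proof of Theorem 2.** We construct a hypercube of densities in the plane, with columns $(1,0)^\top$, $(1,\gamma)^\top$ and $(0,1)^\top$, and restore linear independence at the end. Each unit frequency interval of the first two factors stores $r$ bits at a fine scale, and different shifts between these two factors read different bits. The idea is borrowed from two-query local decoding of the Hadamard code (see Katz and Trevisan 2000). The notation of this proof is local to it.

*Step 1: an identity.* Let $J=\lfloor L/10\rfloor$, $\gamma=1/(20J)$ and $e(t)=\exp(2\pi\mathrm it)$. Let $q_1,\dots,q_r$ be the first odd primes, with $r$ maximal subject to $Q=q_1\cdots q_r\le J$. By Chebyshev's estimates, $r\asymp\log J/\log\log J$.

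Put $y_l=Q/q_l$. For $\theta\in\{0,1\}^{J\times r}$ and $z\in\mathbb Z$, define
$$\chi(z)=e(z^2/Q),\qquad h_j(z)=\sum_{l=1}^r\theta_{jl}\,\frac{e(-2zy_l/Q)}{e(-y_l^2/Q)-e(y_l^2/Q)} .$$
Since $q_l$ does not divide $2y_l$, the $l$th denominator has modulus at least $4/q_l$. Since $Q$ divides $y_ly_{l'}$ for $l\ne l'$, a shift by $y_l$ changes only the $l$th term of $h_j$. Direct substitution then gives
$$\overline{\chi(z)}\,\chi(z+y_l)\,\big[h_j(z+y_l)-h_j(z)\big]=\theta_{jl}\qquad\text{for all }z\in\mathbb Z.\tag{A.7}$$

*Step 2: the factors.* Fix a smooth nonzero function $g\ge0$ supported in $[-1/20,1/20]$. Fix a smooth function $G$ supported in $(-1/5,1/5)$ and equal to one on $[-1/10,1/10]$. Let $\alpha=n^{-1/25}$ and $\eta=\kappa n^{-1/2}\alpha^{-3}$, where $\kappa\le1$ is a small positive constant. Define
$$\begin{aligned}
F_1(x)&=e^{x^2/2}\sum_{j=1}^J\sum_{z\in\mathbb Z}g(x-j)\,g(x/\gamma-z)\,\overline{\chi(z)}\,(1-\eta h_j(z)),\\
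F_2(x)&=\sum_{j=1}^J\sum_{z\in\mathbb Z}G(x-j)\,G(x/\gamma-z-\tfrac13)\,\chi(z)\,(1+\eta h_j(z)),\\
F_3(y)&=e^{y^2/2}\sum_{l=1}^rg(y-y_l-\tfrac13).
\end{aligned}$$

Let $f$ be the density with characteristic function $(1-20|t|)_+e^{-|t|}$. It is a convolution with the Cauchy density. Hence $f(s)\ge c/(1+s^2)$, and $f$ changes by a bounded factor under shifts of length at most one. Put
$$f_1(s)\propto\sum_{k\in\mathbb Z}\frac{f(s-2\pi k/\gamma)}{1+k^2},\qquad f_2=f_3=f,$$
with $f_1$ normalized to be a density. We give the $k$th factor the characteristic function
$$\psi_k(t)=\varphi_{f_k}(t)+\alpha F_k(t)+\alpha\overline{F_k(-t)} .$$

To see that this is legitimate, write $F_k=F_k^0+\eta F_k^1$. The functions $F_k^0$, $F_k^1$ and their second derivatives have $L_1$ norms at most $J^Ce^{(J+1)^2/2}\le n^{1/50}$. Their inverse Fourier transforms are therefore bounded by $Cn^{1/50}/(1+s^2)$.

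So $\psi_k$ is the transform of a real function $f_k+u_k^0+\eta u_k^1$, where $|u_k^0|+|u_k^1|\le Cn^{-1/50}f_k$ and $u_3^1=0$. Since $\psi_k(0)=1$, this function is a density.

Let $p_\theta$ be the resulting density of $X$, and let $\bar p$ be the one obtained from $f_1,f_2,f_3$. Then $p_\theta\ge\bar p/2$. Moreover, $p_\theta$ is a quadratic polynomial in $\eta$. Its constant term $p_0$ does not depend on $\theta$, and its quadratic term is bounded in modulus by $\eta^2\bar p\le n^{-3/4}\bar p$.

*Step 3: the linear term.* We have
$$\varphi_{p_\theta}(x,y)=e^{-(x^2+y^2)/2}\,\psi_1(x)\,\psi_2(x+\gamma y)\,\psi_3(y).$$
On the support of $\psi_3$, the point $y$ is within $1/20$ of $0$ or of some $\pm(y_l+\frac13)$, and $|\gamma y|\le1/20$. For $|x|\le1/20$ the product therefore does not involve $\eta$.

Let $x>1/20$ and $\psi_1(x)\ne0$. Then $|x-j|\le1/20$ and $|x/\gamma-z|\le1/20$ for some $j$ and $z$, and $G(x+\gamma y-j)=1$. The number $(x+\gamma y)/\gamma-\frac13$ is within $1/10$ of one of
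$$z-\tfrac13,\qquad z+y_l,\qquad z-y_l-\tfrac23 .$$
In the first and third cases $\psi_2(x+\gamma y)=0$. Hence, for $x>1/20$,
$$\begin{aligned}\varphi_{p_\theta}(x,y)=\alpha^3\sum_{j,l,z}\ &g(x-j)\,g(x/\gamma-z)\,g(y-y_l-\tfrac13)\\&\times\overline{\chi(z)}\,\chi(z+y_l)\,(1-\eta h_j(z))\,(1+\eta h_j(z+y_l)).\end{aligned}$$
By (A.7) and Hermitian symmetry,
$$p_\theta=p_0+\frac\kappa{\sqrt n}\sum_{j,l}\theta_{jl}v_{jl}+R_\theta,\qquad|R_\theta|\le n^{-3/4}\bar p .\tag{A.8}$$
Here $v_{jl}$ has Fourier transform $V_{jl}(x,y)+\overline{V_{jl}(-x,-y)}$, where
$$V_{jl}(x,y)=g(x-j)\,\omega(x/\gamma)\,g(y-y_l-\tfrac13),\qquad\omega(t)=\sum_{z\in\mathbb Z}g(t-z).$$

These transforms have disjoint supports, so the $v_{jl}$ are orthogonal. The integral $\int g(x-j)^2\omega(x/\gamma)^2dx$ does not depend on $j$ and tends to $(\int g^2)^2$. Thus $\|v_{jl}\|_2\ge c$.

The $k$th Fourier coefficient of $\omega$ is $O((1+k^2)^{-1})$, so
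$$|v_{jl}(s,t)|\le\sum_{k\in\mathbb Z}\frac C{(1+k^2)\,(1+(s-2\pi k/\gamma)^2)\,(1+t^2)}\le Cf_1(s)f_3(t)\le C\bar p(s,t).$$
For the last inequality, note that $\bar p$ is the convolution of $f_1\otimes f_3$ with a law that gives mass at least $c$ to the unit disc.

*Step 4: conclusion.* Let $d_H$ denote Hamming distance. By (A.8), for small fixed $\kappa$ and large $n$,
$$\|p_\theta-p_{\theta'}\|_2^2\ge c\kappa^2d_H(\theta,\theta')/n\qquad\text{for all }\theta,\theta',$$
$$\int\frac{(p_\theta-p_{\theta'})^2}{p_\theta}\le C\Big(\frac{\kappa^2}n+n^{-3/2}\Big)\le\frac1{2n}\qquad\text{if }d_H(\theta,\theta')=1 .$$
Both bounds persist, with $c=c(d)$, for the densities $p_\theta\otimes\phi_{d-2}$. By Assouad's lemma (Kim 2014, Lemma 1.4), these two conditions imply a maximal risk of at least $cJr/n$. This has the order claimed.

Finally, replace the third column by $(0,1,\delta,0,\dots,0)^\top$ with $\delta>0$. The columns become linearly independent. As $\delta\to0$ with $n$ fixed, the finitely many new densities converge to the old ones in $L_1$ and in $L_2$.

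All these densities lie in the unit ball of $L_2$, so by projection it suffices to consider estimators in that ball. The risks of such an estimator under $p$ and $p'$ differ by at most $C(n\|p-p'\|_1+\|p-p'\|_2)$. The lower bound therefore persists for small $\delta$. $\square$

**Proof of Proposition 3.** Constants may now depend on $m$, and (2) still holds. Keep $N$, $\mathcal T$ and $\Lambda$ from the proof of Proposition 1, but make no change of coordinates. Thus (A.2) holds with $\Delta=\varphi_q-\varphi_p$ and with $\xi_I$ in place of $\xi_A$.

Let $P_k$ be the Taylor polynomial of $\psi_k$ of degree $D$. Since $\mathbb E|S_k|^r\le(C\sqrt r)^r$, for $t\in\mathcal T$ we have
$$|\psi_k(a_k^\top t)-P_k(a_k^\top t)|\le(CN/\sqrt D)^{D+1}\le1/n,$$
provided $D=\lceil C'\log n\rceil$ with $C'$ large. On $\mathcal T$, the function $\Delta$ is therefore within $C/n$ of
$$\tilde\Delta(t)=e^{-t^\top\Sigma t/2}\prod_{k=1}^mP_k(a_k^\top t)-\varphi_p(t).$$

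On $\tau+\Lambda$ the Gaussian factor has the form (A.3). The monomials in the $D$th tensor power of $(\tilde\Delta(\tau+z))_{z\in\Lambda}$ have total degree $O(D)$ in the $O(D)$ variables formed by the $x_{k,j}$ and the coefficients of the $P_k$. Their exponents in the boundedly many remaining variables, namely the $\mu_{kl}$ and the entries of $A$, are $O(D^2)$.

So $H_D\le C^D$, and Lemma 1 with $k=D$ gives $\mathbb EU_2^2\le CD/n$. The proof concludes as in Proposition 1, with $U_1=0$. $\square$

## References

Amato, U., Antoniadis, A., Samarov, A., and Tsybakov, A. B. (2009), "Noisy independent factor analysis model for density estimation and classification," arXiv:0906.2885. Journal version: *Electronic Journal of Statistics*, 4 (2010), 707–736. Our comparisons refer to the arXiv version.

Attias, H. (1999), "Independent factor analysis," *Neural Computation*, 11, 803–851.

Auddy, A., and Yuan, M. (2023), "Large dimensional independent component analysis: statistical optimality and computational tractability," arXiv:2303.18156.

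Barvinok, A. (2002), "Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits," *Foundations of Computational Mathematics*, 2, 393–412.

Chakraborty, S., and Dunson, D. (2026), "Factor-assisted density estimation: when ambient dimension enables oracle rates," arXiv:2610.20944.

Dartois, S., and McKenna, B. (2026), "A moment-based approach to the injective norm of random tensors," arXiv:2603.01342.

Deshpande, A., Rademacher, L., Vempala, S., and Wang, G. (2006), "Matrix approximation and projective clustering via volume sampling," *Theory of Computing*, 2, 225–247.

Harris, T. E. (1960), "A lower bound for the critical probability in a certain percolation process," *Proceedings of the Cambridge Philosophical Society*, 56, 13–20.

Harrow, A. W. (2013), "The church of the symmetric subspace," arXiv:1308.6595.

Katz, J., and Trevisan, L. (2000), "On the efficiency of local decoding procedures for error-correcting codes," *Proceedings of the 32nd ACM Symposium on Theory of Computing*, 80–86.

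Kim, A. K. H. (2014), "Minimax bounds for estimation of normal mixtures," *Bernoulli*, 20, 1802–1818.

Kim, A. K. H., and Guntuboyina, A. (2022), "Minimax bounds for estimating multivariate Gaussian location mixtures," *Electronic Journal of Statistics*, 16, 1461–1484.

Kubal, S., Campbell, C., and Robeva, E. (2024), "Log-concave density estimation with independent components," arXiv:2401.01500.

Kumar, S., Sarkar, P., Bickel, P., and Bean, D. (2024), "Nonparametric evaluation of noisy ICA solutions," arXiv:2401.08468.

Samarov, A., and Tsybakov, A. B. (2004), "Nonparametric independent component analysis," *Bernoulli*, 10, 565–582.

Samworth, R. J., and Yuan, M. (2012), "Independent component analysis via nonparametric maximum likelihood estimation," arXiv:1206.0457.
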